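# Private Causal Inference at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The additive noise model (ANM) distinguishes cause from effect by regressing each variable on the other and scoring the dependence between inputs and residuals. Kusner, Sun, Sridharan and Weinberger made this procedure differentially private. They showed that one of $n$ training records moves a held-out kernel ridge residual by $O(1/(n\lambda^{3/2}))$, where $\lambda$ is the regularization parameter. We find the exact leading constant in this bound, which shows that its order cannot be improved. We then remove the dependence on $\lambda$ by giving up the train/test split. With the exponential kernel, one record moves all other residuals by at most $4$ in total, for every $\lambda>0$, so the whole procedure has sensitivity $O(1/n)$. A modified score has the same sensitivity for every regression class, and a robust loss removes the need for bounded data. For bounded data with one square-integrable derivative in both regression functions, we prove that
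$$\Theta\Big(\Big(\frac1{\gamma^2}+\frac1{\epsilon\gamma}\Big)\log\frac1\beta\Big)$$
samples are necessary and sufficient to infer the causal direction with margin $\gamma$, privacy level $\epsilon$ and error probability $\beta$.

## 1 Introduction

Many questions about cause and effect must be answered from observational records, and these records often describe people. The ANM method [2, 3] addresses such questions for two variables. It fits a regression in each direction and prefers the direction whose residuals depend less on the input. To publish the outcome under differential privacy [4], one needs to know how far a single record can move the two dependence scores.

Kusner et al. [1] gave the first such bounds. They fit kernel ridge regression on $n$ training records and compute the score on $m$ test records. Their Theorem 5 bounds the effect of a training record on each test residual by $8/(n\lambda^{3/2})$, and all their training set guarantees rest on it. The bound sets privacy against accuracy: a good fit needs small $\lambda$, but the bound stops tending to zero once $\lambda\le n^{-2/3}$. They leave the analysis without a split as future work.

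In this paper we show that the conflict can be avoided.

* For the split procedure, the worst-case change of a residual is asymptotically $\sqrt2/(n\lambda^{3/2})$ (Theorem 1).
* Without the split, the average change is at most $4/n$ for the exponential kernel, whatever $\lambda$ is. With a robust loss it is $O(1/(n\sqrt\lambda))$ for every bounded kernel, even on unbounded data (Theorem 2, our main bound).
* For an arbitrary regression class, a modified score has sensitivity $O(1/n)$ (Theorem 5).
* The resulting private methods are consistent for every identifiable ANM (Corollary 1) and attain the optimal sample complexity over a Sobolev class (Theorem 8).

## 2 Related Work

To our knowledge, the order of the residual bound in [1] has not been improved. Kalemaj et al. [5] restate it as $8\sqrt2/(n\lambda^{3/2})+8/(n\lambda)$ and apply it to in-sample residuals for conditional independence testing. For Lipschitz losses, the classical stability bound is $O(1/(n\lambda))$ [7, 8].

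When no regression is involved, Kim and Schrab [6] show that the square root of the HSIC statistic has sensitivity at most $4/n$, and they obtain optimal private kernel tests. We adopt their square root. Combined with the residual bound of [1], it calls for noise of order $1/(n\epsilon\lambda^{3/2})$. The standard bias bound is of order $\sqrt\lambda$, so this combination certifies a margin $\gamma$ from about $\gamma^{-4}/\epsilon$ samples.

The generic alternative is subsample-and-aggregate [9], whose usual majority vote multiplies the non-private sample size by $1/\epsilon$. Lebeda et al. [10] average regressions over folds to estimate treatment effects, with sensitivity inversely proportional to the number of folds. In our results, privacy contributes only an additive term $1/(\epsilon\gamma)$.

Without privacy, Mooij et al. [3] prove consistency of the HSIC method for suitable regressors. Asymptotic theory for residual independence tests appears in [11, 12, 13].

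We borrow several techniques. Lemma 1 is a finite version of the $L^1$ estimate of Brezis and Strauss [14] for semilinear elliptic equations. Section 5.3 combines minimum distance estimation [15], used privately in [16], with dependence minimization [17]. It is standard that optimizing over a fixed family preserves sensitivity, and that bounded influence functions help privacy; see [18, 19] for examples. Our lower bound uses the coupling method of [20].

## 3 Background

We observe $\mathcal D=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^2$. Privacy statements concern arbitrary datasets, and accuracy statements concern i.i.d. samples of $(X,Y)$. We write $[u]_B$ for $u$ clipped to $[-B,B]$. All kernels and tuning parameters are fixed independently of the data. Kernels are measurable and have separable feature spaces.

### 3.1 Additive Noise Model

**Definition 1.** The pair $(X,Y)$ satisfies an ANM $X\to Y$ if $Y=f(X)+N$ with $f$ measurable and $N$ independent of $X$. The ANM is *identifiable* if there is no ANM $Y\to X$.

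### 3.2 Inferring Causality

Let $\kappa$ be a regression kernel with $\kappa(x,x)\le1$, Hilbert space $\mathcal H$ and features $\phi(x)=\kappa(x,\cdot)$. For the **exponential kernel** $\kappa(x,x')=e^{-|x-x'|/h}$, the space $\mathcal H$ is the Sobolev space $H^1(\mathbb R)$ with
$$\langle f,g\rangle=\frac1{2h}\int_{\mathbb R}(fg+h^2f'g').\tag{1}$$

Let $\sigma$ be nondecreasing and $1$-Lipschitz with $\sigma(0)=0$, and put $\ell(u)=2\int_0^u\sigma$. The fit and its residuals are
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \frac\lambda2\|f\|^2+\frac1n\sum_{i=1}^n\ell(y_i-f(x_i)),\qquad r_i=\sigma(y_i-\hat f(x_i)).\tag{2}$$
The choice $\sigma(u)=u$ is the **kernel ridge regression** of [1]. The choices $\sigma(u)=[u]_B$ and $\sigma=\tanh$ give the Huber and log-cosh losses. With $\nu=n\lambda/2$, the optimality condition is
$$\nu\hat f=\sum_{i=1}^n r_i\,\phi(x_i).\tag{3}$$

> **Algorithm 1: Private ANM inference without splitting**
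>
> **Input:** data $\mathcal D$, a score $s$, a sensitivity bound $c/n$, and $\epsilon>0$.
>
> 1. Compute the residuals $\mathbf r$ in (2) and set $s_{X\to Y}=s(\mathbf x,\mathbf r)$.
> 2. Exchange the two variables and compute $s_{Y\to X}$ in the same way.
> 3. Add independent Laplace noise of scale $2c/(n\epsilon)$ to each score.
> 4. Return both noisy scores and the direction with the smaller one.

### 3.3 Dependence Scores

**HSIC score.** Let $k,l$ be kernels on $\mathbb R$ with values in $[0,1]$ and feature maps $\Phi,\Psi$. Any two features of the same kernel are within distance $\sqrt2$. With $\bar\Phi=\frac1n\sum_i\Phi(x_i)$, define
$$\hat C(\mathbf x,\mathbf r)=\frac1n\sum_i(\Phi(x_i)-\bar\Phi)\otimes\Psi(r_i).\tag{4}$$
The empirical HSIC [21] is $\|\hat C\|^2=n^{-2}\operatorname{tr}(KHLH)$, where $K,L$ are the Gram matrices and $H$ is the centering matrix. (In [1] the factor is $(n-1)^{-2}$.) We call $\|\hat C\|$ the **root-HSIC** score.

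**Rank scores.** We smooth comparisons between residuals at a width $w>0$:
$$\tau_w=\frac1{n(n-1)}\Big|\sum_{i,j}\operatorname{sgn}(x_i-x_j)\Big[\frac{r_i-r_j}w\Big]_1\Big|,$$
$$\rho_w=\frac3{n(n^2-1)}\Big|\sum_{i,j,j'}\operatorname{sgn}(x_i-x_j)\Big[\frac{r_i-r_{j'}}w\Big]_1\Big|.$$
Without ties, these tend to the absolute values of Kendall's $\tau$ and Spearman's $\rho$ as $w\to0$.

### 3.4 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by substituting one record.

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\tilde{\mathcal D})\in O]+\delta$$
for all neighbors $\mathcal D,\tilde{\mathcal D}$ and all events $O$.

The *global sensitivity* of a statistic is its largest change between neighbors. If both scores have global sensitivity at most $c/n$, then Algorithm 1 is $(\epsilon,0)$-differentially private by the Laplace mechanism [4]. Our statistics are symmetric in the records, so we always take the substituted record to be the last. A tilde marks quantities computed from $\tilde{\mathcal D}$.

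## 4 Training Set Privacy

We first determine how far the residual bound of [1] can be improved in its own setting. There the residual of a test record $(x',y')$ is $r'=y'-\hat f(x')$.

**Theorem 1.** *For kernel ridge regression with labels in $[-1,1]$ and any $\lambda>0$, neighboring training sets satisfy*
$$|r'-\tilde r'|\le\frac{\sqrt2}{n\lambda^{3/2}}+\frac4{n\lambda}.$$
*For $n\ge2$ and $\lambda\le2$, there are a kernel, neighboring training sets and a test record with*
$$|r'-\tilde r'|\ge\Big(1-\frac1n\Big)\frac{\sqrt2}{\sqrt\lambda\,(n\lambda+2)}.$$

*Proof.* Let $E:\mathcal H\to\mathbb R^n$ evaluate a function at the training inputs, so that $\hat f=(E^*E+\nu I)^{-1}E^*\mathbf y$. Since $u/(u^2+\nu)\le1/(2\sqrt\nu)$, both fits have norm at most $\sqrt n/(2\sqrt\nu)=1/\sqrt{2\lambda}$.

Put $z=\phi(x_n)$ and $\tilde z=\phi(\tilde x_n)$. Subtracting the normal equations gives
$$(E^*E+\nu I)(\hat f-\tilde f)=y_nz-\tilde y_n\tilde z-(zz^*-\tilde z\tilde z^*)\tilde f.$$
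Both $zz^*$ and $\tilde z\tilde z^*$ lie between $0$ and $I$, so their difference has norm at most $1$. Hence $\|\hat f-\tilde f\|\le(2+1/\sqrt{2\lambda})/\nu$, which proves the upper bound.

For the lower bound use features in $\mathbb R^2$. The first $n-1$ records have feature $(\sqrt{\lambda/2},0)$ and label $1$. The last has label $0$ and one of the two features $z_\pm=(1,\pm1)/\sqrt2$. Set
$$A=\frac\lambda2\operatorname{diag}(2n-1,\,n),\qquad f_0=\Big(\frac{n-1}{2n-1}\sqrt{2/\lambda},\ 0\Big).$$
By the Sherman–Morrison formula, the two fits are
$$f_\pm=(A+z_\pm z_\pm^*)^{-1}Af_0=f_0-\frac{\langle z_\pm,f_0\rangle}{1+q}A^{-1}z_\pm,$$
where $q=\langle z_\pm,A^{-1}z_\pm\rangle\le1/\nu$ is the same for both signs. At the test feature $(0,1)$ the predictions differ by
$$\frac{\|f_0\|}{\nu(1+q)}\ge\frac{\|f_0\|}{\nu+1}.$$
The claim follows from $\frac{2(n-1)}{2n-1}\ge1-\frac1n$. ∎

The ratio of the two bounds tends to $1$ when $\lambda\to0$ and $n\lambda\to\infty$. The example evaluates the fit at an input unlike almost all of the training inputs. This suggests evaluating the fit on the training inputs themselves.

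## 5 Full Sample Privacy

From now on every record is used for both fitting and scoring, and each bound covers both roles. Table 1 summarizes the results for HSIC, with $l$ being $L_l$-Lipschitz in each argument.

**Table 1.** Bounds on the global sensitivity of HSIC.

| Method | Regression | Labels | Bound |
|---|---|---|---|
| [1], test record | any kernel | unrestricted | $(12m-11)/(m-1)^2$ |
| [1], training record | any kernel | $[-1,1]$ | $256L_l\sqrt m/(n\lambda^{3/2})$ |
| Ridge, no split | exponential kernel | $[-1,1]$ | $(4+16L_l)/n$ |
| $\sigma=\tanh$, no split | exponential kernel | unrestricted | $(4+8L_l)/n$ |
| $\sigma=\tanh$, no split | any kernel | unrestricted | $(4+4L_l\sqrt{2/\lambda})/n$ |
| Section 5.3 | any class | $[-1,1]$ | $(4+16L_l)/n$ |

**Theorem 2.** *For every $\lambda>0$, the residuals (2) of neighboring datasets satisfy*
$$\sum_{i<n}|r_i-\tilde r_i|\le\Lambda$$
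*in each of the following cases.*

1. *Ridge regression with an exponential kernel of any bandwidth and labels in $[-1,1]$, with $\Lambda=4$. This constant is best possible.*
2. *An exponential kernel, $|\sigma|\le B$ and unrestricted data, with $\Lambda=2B$.*
3. *Any kernel with $\kappa(x,x)\le1$, $|\sigma|\le B$ and unrestricted data, with $\Lambda=B\sqrt{2/\lambda}$.*

The first two cases rest on the following inequality, whose conclusion does not involve $\nu$.

**Lemma 1.** *Let $\kappa$ be an exponential kernel and let $\nu>0$. Suppose that*
$$\nu v=\sum_i\alpha_i\phi(x_i)+\sum_j\omega_j\phi(z_j),$$
*where the sums are finite and $\alpha_iv(x_i)<0$ whenever $\alpha_i\ne0$. Then $\sum_i|\alpha_i|\le\sum_j|\omega_j|$.*

*Proof.* Choose $\eta>0$ below all nonzero values $|v(x_i)|$ and let $u=[v/\eta]_1$. Then $u\in H^1(\mathbb R)$, and almost everywhere $uv\ge0$ and $u'v'\ge0$. So $\langle v,u\rangle\ge0$ by (1). Also $|u|\le1$ and $\alpha_iu(x_i)=-|\alpha_i|$. The reproducing property gives
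$$0\le\nu\langle v,u\rangle=\sum_i\alpha_iu(x_i)+\sum_j\omega_ju(z_j)\le-\sum_i|\alpha_i|+\sum_j|\omega_j|.\qquad∎$$

*Proof of Theorem 2.* Put $v=\hat f-\tilde f$, and $\alpha_i=r_i-\tilde r_i$ for $i<n$. By (3),
$$\nu v=\sum_{i<n}\alpha_i\phi(x_i)+r_n\phi(x_n)-\tilde r_n\phi(\tilde x_n).\tag{5}$$
Because $\sigma$ is nondecreasing and $1$-Lipschitz,
$$(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b).\tag{6}$$
In particular $\alpha_i^2\le-\alpha_iv(x_i)$. For an exponential kernel, Lemma 1 therefore yields
$$\sum_{i<n}|\alpha_i|\le|r_n|+|\tilde r_n|.\tag{7}$$
This proves case 2.

In case 1 the fitted values are $S\mathbf y$, where $S=G(G+\nu I)^{-1}$ and $G$ is the Gram matrix of $\kappa$. For any $\mathbf y\in\mathbb R^n$, equation (3) reads
$$\nu\hat f=\sum_i(-\hat f(x_i))\phi(x_i)+\sum_iy_i\phi(x_i).$$
Lemma 1 gives $\|S\mathbf y\|_1\le\|\mathbf y\|_1$. Since $S$ is symmetric, duality gives $\|S\mathbf y\|_\infty\le\|\mathbf y\|_\infty$. For labels in $[-1,1]$ all residuals thus lie in $[-2,2]$, and the right side of (7) is at most $4$.

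For sharpness, place $q$ records with label $1$ at each of two distinct inputs. Move a last record with label $-1$ from one input to the other. As $\lambda\to0$, the fitted values tend to the label averages at the two inputs. The total change then tends to $4q/(q+1)$, which approaches $4$ as $q$ grows.

In case 3, take the inner product of (5) with $v$ to obtain
$$\sum_{i<n}\alpha_i^2\le2B\|v\|-\nu\|v\|^2\le B^2/\nu.$$
By Cauchy–Schwarz, $\sum_{i<n}|\alpha_i|\le B\sqrt{n/\nu}=B\sqrt{2/\lambda}$. ∎

To pass from residuals to scores we need two properties.

**Definition 3.** A score $s$ is *$(c_0,c_1)$-regular* if substituting one pair $(x_i,r_i)$ changes it by at most $c_0/n$, and
$$|s(\mathbf x,\mathbf r)-s(\mathbf x,\mathbf r')|\le\frac{c_1}n\|\mathbf r-\mathbf r'\|_1.$$

Changing the first $n-1$ residuals and then the last pair shows that a regular score satisfies
$$|s(\mathbf x,\mathbf r)-s(\tilde{\mathbf x},\tilde{\mathbf r})|\le\frac{c_0+c_1\Lambda}n.\tag{8}$$
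So Algorithm 1 is $(\epsilon,0)$-differentially private with $c=c_0+c_1\Lambda$.

### 5.1 Rank Correlation Coefficients

For rank scores, [1] protects the training set through a stability test that may refuse to answer. The smoothed scores need no such test.

**Theorem 3.** *The score $\tau_w$ is $(4,2/w)$-regular, and $\rho_w$ is $(18,6/w)$-regular.*

*Proof.* Every summand lies in $[-1,1]$ and is $(1/w)$-Lipschitz in each residual. Discard the summands with $j=i$ or $j'=i$, which vanish. In $\tau_w$, a given pair occurs in $2(n-1)$ summands. In $\rho_w$, a given pair occurs in at most $3(n-1)^2$ summands, and its residual in $2(n-1)^2$. Multiplying by the normalizing factors gives the constants. ∎

### 5.2 HSIC Score

**Theorem 4.** *If $\Psi$ is $L_\Psi$-Lipschitz, then root-HSIC is $(4,\sqrt2L_\Psi)$-regular. If $l$ is $L_l$-Lipschitz in each argument, then HSIC is $(4,4L_l)$-regular.*

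*Proof.* The constant $4$ for root-HSIC is due to [6], and we recall the argument. We have
$$\hat C=\frac1{2n^2}\sum_{i\ne j}(\Phi(x_i)-\Phi(x_j))\otimes(\Psi(r_i)-\Psi(r_j)).$$
One pair affects $2(n-1)$ summands, each of norm at most $2$. So it moves $\hat C$ by at most $4/n$. The Lipschitz constant follows from (4) and $\|\Phi(x_i)-\bar\Phi\|\le\sqrt2$.

Subtracting $1/2$ from every entry of $K$ leaves $HKH$ unchanged, so $\|HKH\|_F\le n/2$. The same holds for $L$, and therefore $\|\hat C\|\le1/2$. Consequently $\|\hat C\|^2$ changes by no more than $\|\hat C\|$ does.

Finally, $\|\hat C\|^2=n^{-2}\sum_{i,j}(HKH)_{ij}\,l(r_i,r_j)$ and $|(HKH)_{ij}|\le2$. This gives the Lipschitz constant $4L_l$. ∎

### 5.3 Arbitrary Regression Classes

If we do not require efficient computation, sensitivity $O(1/n)$ is available for every kernel and, more generally, for every class $\mathcal F$ of functions with values in $[-1,1]$. Fix $t>0$ and a $(c_0,c_1)$-regular score $s$. Define
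$$d(f)=\sup_{g\in\mathcal F}\frac1n\sum_i(y_i-f(x_i))\Big[\frac{g(x_i)-f(x_i)}t\Big]_1,$$
$$s^{\mathcal F}=\inf_{f\in\mathcal F}\big\{s(\mathbf x,\mathbf y-f(\mathbf x))+c_1d(f)\big\}.$$
The penalty $d(f)$ offsets what a poor fit could gain by lowering the score. We use $s^{\mathcal F}$ in place of step 1 of Algorithm 1.

**Theorem 5.** *For labels in $[-1,1]$, the score $s^{\mathcal F}$ has global sensitivity at most $(c_0+4c_1)/n$. Moreover, for any $f^*\in\mathcal F$ and $e_i=y_i-f^*(x_i)$,*
$$|s^{\mathcal F}-s(\mathbf x,\mathbf e)|\le c_1\Big(\frac t4+Z\Big),\qquad Z=\sup_{g\in\mathcal F}\Big|\frac1n\sum_ie_i\Big[\frac{g(x_i)-f^*(x_i)}t\Big]_1\Big|.$$

*Proof.* For fixed $f$ and $g$, the summands in $d(f)$ lie in $[-2,2]$, so their average has sensitivity at most $4/n$. For fixed $f$, the score has sensitivity at most $c_0/n$. Suprema and infima over fixed families preserve sensitivity bounds, which proves the first claim.

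Choosing $f=f^*$ gives $s^{\mathcal F}\le s(\mathbf x,\mathbf e)+c_1Z$. For the reverse inequality, fix $f$ and put $u_i=f^*(x_i)-f(x_i)$. Choose $g=f^*$ and use $u[u/t]_1\ge|u|-t/4$ to get
$$d(f)\ge\frac1n\sum_i(e_i+u_i)[u_i/t]_1\ge\frac{\|\mathbf u\|_1}n-\frac t4-Z.$$
Regularity gives $s(\mathbf x,\mathbf e+\mathbf u)\ge s(\mathbf x,\mathbf e)-c_1\|\mathbf u\|_1/n$. When we add $c_1d(f)$, the terms in $\|\mathbf u\|_1$ cancel. ∎

## 6 Results

We now show that the private scores recover the causal direction. In this section $s$ is root-HSIC with fixed Gaussian kernels $k,l$, so $c_1=\sqrt2L_\Psi$. Constants denoted by $C$ depend only on $k$ and $l$.

Define the population residual by $e=\sigma(Y-f^*(X))$, where $f^*$ is chosen so that $\mathbb E[e\mid X]=0$. We use two settings.

* For $|Y|\le1$ and $\sigma(u)=u$ or $[u]_2$, take $f^*(x)=\mathbb E[Y\mid X=x]$. Then $e=Y-f^*(X)$.
* For $\sigma=\tanh$ and any distribution, let $f^*(x)$ be the zero of $a\mapsto\mathbb E[\tanh(Y-a)\mid X=x]$. This function is continuous and strictly decreases from $1$ to $-1$, so the zero exists and is unique.

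The population score is
$$s^*_{X\to Y}=\big\|\mathbb E[(\Phi(X)-\mathbb E\Phi(X))\otimes\Psi(e)]\big\|.$$
It vanishes exactly when $e$ and $X$ are independent, because a Gaussian kernel on $\mathbb R^2$ has an injective mean embedding.

Under an ANM $X\to Y$, the function $f^*$ differs from $f$ by a constant, so $s^*_{X\to Y}=0$. Conversely, $e$ determines $Y-f^*(X)$ in both settings, so a zero score implies an ANM. Thus every identifiable ANM $X\to Y$ has a positive **margin** $s^*_{Y\to X}-s^*_{X\to Y}$.

Write $\mathrm{err}=\mathbb E|s_{X\to Y}-s^*_{X\to Y}|$. The condition $\|f^*\|\le R$ means that $f^*$ agrees almost surely with an element of $\mathcal H$ of norm at most $R$. We assume $R\ge1$.

**Theorem 6.** *The scores have the following accuracy.*

1. *Let $|X|,|Y|\le1$. Use ridge regression with the exponential kernel, $h=1$ and $\lambda=1/n$. If $\|f^*\|\le R$, then $\mathrm{err}\le CR/\sqrt n$.*
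2. *Use any kernel and $|\sigma|\le B$. If $\|f^*\|\le R$, then*
$$\mathrm{err}\le\frac3{\sqrt n}+c_1\Big(\frac{\lambda R^2}8+\frac{B^2}{2n\lambda}\Big)^{1/2}.$$
3. *Use an exponential kernel, $\sigma=\tanh$ and $\lambda=n^{-1/2}$. Then $\mathrm{err}\to0$ for every distribution on $\mathbb R^2$.*
4. *Let $|Y|\le1$, and suppose the conditional mean satisfies $\|f^*\|\le R$ for an arbitrary kernel. Use $s^{\mathcal F}$ with $\mathcal F=\{[g]_1:\|g\|\le R\}$ and $t=8\sqrt R\,n^{-1/4}$. Then*
$$\mathrm{err}\le\frac3{\sqrt n}+\frac{4c_1\sqrt R}{n^{1/4}}.$$

The proof is in Appendix A. Part 1 needs no density for $X$. It uses $\lambda=1/n$, where the residual bound of [1] equals $8\sqrt n$. Part 4 has the same order as part 2 with its best $\lambda$.

**Theorem 7.** *Suppose that the margin is at least $\gamma>0$, both scores have sensitivity at most $c/n$, and $\mathrm{err}\le\gamma/4$ in both directions. Then Algorithm 1 returns the wrong direction with probability at most*
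$$\exp\Big(-\frac{n\gamma^2}{32c^2}\Big)+\exp\Big(-\frac{n\epsilon\gamma}{16c}\Big).\tag{9}$$

*Proof.* Say the true direction is $X\to Y$. The difference $W=s_{Y\to X}-s_{X\to Y}$ has mean at least $\gamma/2$ and sensitivity at most $2c/n$. McDiarmid's inequality [22] gives
$$\Pr[W\le\mathbb EW-u]\le e^{-nu^2/(2c^2)}.$$
So $\Pr[W\le\gamma/4]$ is at most the first term in (9).

If $W>\gamma/4$, an error requires one of the two Laplace variables to exceed $\gamma/8$ in its unfavorable direction. Each does so with probability $\frac12e^{-n\epsilon\gamma/(16c)}$. ∎

Combining Theorems 2, 4, 6(3) and 7 gives a guarantee that needs no boundedness, moments or smoothness.

**Corollary 1.** *Run Algorithm 1 with an exponential kernel, $\sigma=\tanh$, $\lambda=n^{-1/2}$ and $c=4+2c_1$. It is $(\epsilon,0)$-differentially private on unrestricted data. For every identifiable ANM, with margin $\gamma$, its error probability is at most (9) for all $n\ge n_0$. The threshold $n_0$ depends on the distribution but not on $\epsilon$. In particular, the algorithm is consistent whenever $n\epsilon\to\infty$.*

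Similarly, suppose the data lie in $[-1,1]^2$ and both conditional means have norm at most $R$ for an arbitrary kernel. Theorems 5, 6(4) and 7 then give error probability at most $\beta\le1/2$ once
$$n\ge C\Big(\frac{R^2}{\gamma^4}+\Big(\frac1{\gamma^2}+\frac1{\epsilon\gamma}\Big)\log\frac1\beta\Big).$$
The term involving $\epsilon$ depends on neither the regression kernel nor $R$.

Finally we turn to optimality. Let $\mathcal P(R,\gamma)$ consist of the distributions on $[-1,1]^2$ with these two properties:

* An ANM holds in one of the two directions, with margin at least $\gamma$ for the least squares residuals.
* Both conditional means have norm at most $R$ in (1), with $h=1$.

Lipschitz conditional means satisfy the second condition for a suitable $R$.

**Theorem 8.** *Fix $R\ge1$. There is $\gamma_0>0$ such that the following holds for all $0<\gamma\le\gamma_0$, $\epsilon>0$, $0<\beta\le1/8$ and $0\le\delta\le\epsilon\beta$. The least sample size at which an $(\epsilon,\delta)$-differentially private algorithm can find the causal direction with probability at least $1-\beta$, throughout $\mathcal P(R,\gamma)$, is*
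$$\Theta\Big(\Big(\frac1{\gamma^2}+\frac1{\epsilon\gamma}\Big)\log\frac1\beta\Big).$$
*The constants depend only on $R,k,l$. Algorithm 1 attains this order with $\delta=0$, using the regression of Theorem 6(1), without knowing $R$, $\gamma$ or $\beta$.*

For the upper bound, Theorems 2 and 4 give $c=4+4c_1$. Theorem 6(1) gives $\mathrm{err}\le\gamma/4$ once $n\ge CR^2/\gamma^2$, and Theorem 7 then applies. The lower bound is proved in Appendix B.

## 7 Conclusion

The factor $\lambda^{-3/2}$ is unavoidable for held-out ridge residuals over all kernels, but private causal inference does not need to pay it. Fitting with the exponential kernel and scoring on the same records gives sensitivity $O(1/n)$ and the optimal sample complexity.

Three questions remain open. For general kernels, our convex method retains a factor $\lambda^{-1/2}$, and we know no efficient algorithm for the score of Section 5.3. We have not determined the optimal dependence on $R$. We have also not treated unsmoothed rank scores or the interquartile range score of [1].

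## Appendix A: Proof of Theorem 6

Let $\mathbf e$ be the vector of population residuals of the sample. Put $U_i=\Phi(x_i)-\mathbb E\Phi(X)$ and $V_i=\Psi(e_i)-\mathbb E\Psi(e)$, with sample means $\bar U,\bar V$. Then
$$\hat C(\mathbf x,\mathbf e)=\frac1n\sum_iU_i\otimes V_i-\bar U\otimes\bar V.$$
We have $\|U_i\|^2\le2$, $\mathbb E\|U_i\|^2\le1$ and $\mathbb E\|V_i\|^2\le1$. So the first term is at expected distance at most $\sqrt{2/n}$ from its mean, and the second has expected norm at most $1/n$. Therefore
$$\mathbb E|s(\mathbf x,\mathbf e)-s^*_{X\to Y}|\le3/\sqrt n.\tag{10}$$
It remains to compare each computed score with $s(\mathbf x,\mathbf e)$.

### Part 1

Condition on $\mathbf x$. The $e_i$ are independent and centered, and their variances are at most $1$ because $|Y|\le1$. The matrix $S=G(G+\nu I)^{-1}$ is symmetric with eigenvalues in $[0,1]$, and
$$\mathbf r=\mathbf e-S\mathbf e+(I-S)f^*(\mathbf x).$$

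**Bias.** With the evaluation operator $E$, we have $EE^*=G$. Hence
$$\|(I-S)E\|^2=\|\nu^2G(G+\nu I)^{-2}\|\le\nu/4.$$
This gives $\frac1n\|(I-S)f^*(\mathbf x)\|_1\le R\sqrt{\lambda/8}$. Dropping this term from $\mathbf r$ changes the score by at most $c_1R\sqrt{\lambda/8}$.

**Trace.** Let $T=\operatorname{tr}S$. Divide $[-1,1]$ into $J$ equal intervals. Each $\phi(x_i)$ is within squared distance $2(1-e^{-1/J})\le2/J$ of the feature of a midpoint. Projecting onto the span of the midpoint features writes $G=G_1+G_2$, with both matrices positive semidefinite, $\operatorname{rank}G_1\le J$ and $\operatorname{tr}G_2\le2n/J$.

By Weyl's inequalities, the eigenvalues of $G$ after the $J$ largest sum to at most $2n/J$. Thus $T\le J+4/(\lambda J)$. Taking $J=\lceil2/\sqrt\lambda\rceil$ and $\lambda=1/n$ gives
$$T\le1+4\sqrt n\le5\sqrt n.\tag{11}$$

**Fitted noise.** The Gaussian feature map $\Psi$ is smooth, with $\|\Psi'\|\le L_\Psi$ and $\|\Psi''\|\le M$ for a constant $M$. Put $A_i=(\Phi(x_i)-\bar\Phi)\otimes\Psi'(e_i)$, so that $\|A_i\|\le c_1$. Taylor's formula in (4) gives
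$$\|\hat C(\mathbf x,\mathbf e-S\mathbf e)-\hat C(\mathbf x,\mathbf e)\|\le\frac1n\Big\|\sum_{i,j}S_{ij}e_jA_i\Big\|+\frac M{\sqrt2\,n}\|S\mathbf e\|_2^2.$$
For the last term, $\mathbb E\|S\mathbf e\|_2^2\le\operatorname{tr}S^2\le T$.

Let $\bar A_i$ be the conditional mean of $A_i$ and let $A_i^\circ=A_i-\bar A_i$. The double sum equals
$$\sum_je_j\sum_iS_{ij}\bar A_i+\sum_iS_{ii}e_iA_i^\circ+\sum_{i<j}S_{ij}(e_jA_i^\circ+e_iA_j^\circ).$$
We bound these three sums separately, using $\mathbb E\|A_i^\circ\|^2\le c_1^2$.

* The first has second moment at most $\sum_j\|\sum_iS_{ij}\bar A_i\|^2\le nc_1^2$, since $\|S\|\le1$.
* The second has expected norm at most $c_1T$, by Cauchy–Schwarz.
* In the third, summands for different pairs are orthogonal in expectation. Indeed, some index occurs in only one of the two pairs, and its factor is centered and independent of the others. The second moment is therefore at most $4c_1^2\sum_{i<j}S_{ij}^2\le2c_1^2T$.

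Combining these estimates with (10) gives
$$\mathrm{err}\le\frac3{\sqrt n}+c_1R\sqrt{\frac\lambda8}+\mathbb E\Big[\frac{c_1}n\big(\sqrt n+T+\sqrt{2T}\big)+\frac{MT}{\sqrt2\,n}\Big].$$
By (11) and $T\le n$, this is at most $(3+c_1R+8c_1+4M)/\sqrt n$.

### Part 2

Let $\xi=\sum_ie_i\phi(x_i)$. It has mean zero and $\mathbb E\|\xi\|^2\le nB^2$. By (6) and (3),
$$\begin{aligned}\|\mathbf r-\mathbf e\|_2^2&\le\sum_i(r_i-e_i)\big(f^*(x_i)-\hat f(x_i)\big)=\langle\nu\hat f-\xi,\,f^*-\hat f\rangle\\&=\langle\nu f^*-\xi,\,f^*-\hat f\rangle-\nu\|f^*-\hat f\|^2\le\frac{\|\nu f^*-\xi\|^2}{4\nu}.\end{aligned}$$
Taking expectations,
$$\frac1n\mathbb E\|\mathbf r-\mathbf e\|_2^2\le\frac{\lambda\|f^*\|^2}8+\frac{B^2}{2n\lambda}.\tag{12}$$
Cauchy–Schwarz, regularity and (10) finish the proof.

### Part 3

Fix $g\in\mathcal H$ and define auxiliary labels $y_i^g=y_i-f^*(x_i)+g(x_i)$. Let $\hat f^g$ and $\mathbf r^g$ be their fit and residuals. Since $\sigma(y_i^g-g(x_i))=e_i$, inequality (12) holds for $\mathbf r^g$ with $g$ in place of $f^*$ and $B=1$.

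Write $r_i-r_i^g=\alpha_i+\omega_i$, where
$$\alpha_i=\sigma(y_i-\hat f(x_i))-\sigma(y_i-\hat f^g(x_i)),$$
$$\omega_i=\sigma(y_i-\hat f^g(x_i))-\sigma(y_i^g-\hat f^g(x_i)).$$
Then $|\omega_i|\le\min\{2,|f^*(x_i)-g(x_i)|\}$. By (3) and (6), Lemma 1 applies to $v=\hat f-\hat f^g$. It gives $\|\mathbf r-\mathbf r^g\|_1\le2\sum_i|\omega_i|$. Hence
$$\mathrm{err}\le\frac3{\sqrt n}+c_1\Big(\frac{\lambda\|g\|^2}8+\frac1{2n\lambda}\Big)^{1/2}+2c_1\,\mathbb E\min\{2,|f^*(X)-g(X)|\}.$$
For fixed $g$ and $\lambda=n^{-1/2}$, the first two terms tend to zero. Under any Borel probability measure on $\mathbb R$, every measurable function is a limit in probability of smooth compactly supported functions. These belong to $\mathcal H$, so the last term can be made arbitrarily small.

### Part 4

We use the contraction inequality [23, Theorem 4.12]. If the $\zeta_i$ are independent random signs and the $\chi_i$ are $a$-Lipschitz with $\chi_i(0)=0$, then for any bounded $\mathcal U\subset\mathbb R^n$,
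$$\mathbb E\sup_{\mathbf u\in\mathcal U}\Big|\sum_i\zeta_i\chi_i(u_i)\Big|\le2a\,\mathbb E\sup_{\mathbf u\in\mathcal U}\Big|\sum_i\zeta_iu_i\Big|.$$
Almost surely $|f^*(x_i)|\le1$, so $f^*$ agrees on the sample with a member of $\mathcal F$. Every member of $\mathcal F$ has the form $[f^*+v]_1$ with $\|v\|\le2R$. The maps
$$\chi_i(u)=e_i\Big[\frac{[f^*(x_i)+u]_1-f^*(x_i)}t\Big]_1$$
vanish at $0$ and are $(2/t)$-Lipschitz.

The summands defining $Z$ in Theorem 5 are centered, so introducing random signs costs a factor of at most $2$. Contraction then gives
$$\mathbb EZ\le\frac8t\,\mathbb E\sup_{\|v\|\le2R}\Big|\frac1n\sum_i\zeta_iv(x_i)\Big|\le\frac{16R}{t\sqrt n}.$$
For the stated $t$ we get $t/4+\mathbb EZ\le4\sqrt R\,n^{-1/4}$. Theorem 5 and (10) give the claim. ∎

## Appendix B: Proof of the Lower Bound in Theorem 8

**Two models.** Let $X$ and $N$ be independent, each with density $p(u)=2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. For $0<\theta\le\frac12$ put
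$$Y=\theta X^2+N.$$
Let $P$ be the law of $(X,Y)$, and let $Q$ be the law with the coordinates exchanged.

Under $P$, the forward conditional mean is $\theta x^2$. Extend it by $\frac\theta4e^{1/2-|x|}$ outside $[-\frac12,\frac12]$. Its squared norm in (1) is then $\frac{\theta^2}2(\frac1{80}+\frac13+\frac18)<1$. By symmetry $\mathbb E[X\mid Y]=0$, so the backward residual is $X$ itself.

**The margin.** Pairing the backward covariance with the unit tensor $\Phi(1)\otimes\Psi(0)$ gives
$$s^*_{Y\to X}\ge|\operatorname{Cov}(k(1,Y),\,l(0,X))|.$$
The Gaussian function $k(1,\cdot)$ has derivative at least some $c_k>0$ on $[-\frac34,\frac34]$. So $F(u)=\mathbb E\,k(1,u+N)$ has slope at least $c_k$ on $[0,\frac18]$. Also, $l(0,x)$ is strictly decreasing in $x^2$. With $X'$ an independent copy of $X$,
$$\begin{aligned}-\operatorname{Cov}(k(1,Y),l(0,X))&=\tfrac12\mathbb E\big[(F(\theta X^2)-F(\theta X'^2))(l(0,X')-l(0,X))\big]\\&\ge\tfrac12c_k\theta\,\mathbb E\big[|X^2-X'^2|\,|l(0,X)-l(0,X')|\big]=:c_*\theta.\end{aligned}$$
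Here $c_*>0$ depends only on $k$ and $l$. Set $\gamma_0=c_*/2$ and $\theta=\gamma/c_*$. Then $P$ and $Q$ lie in $\mathcal P(R,\gamma)$ and have opposite causal directions.

**Distances.** Extended by zero, $p$ and $\sqrt p$ are absolutely continuous, with $\|p'\|_1=4$ and $\|(\sqrt p)'\|_2=\pi$. The law $P$ is obtained from $p\otimes p$ by shifting the second coordinate, given the first, by at most $\theta/4$. The same holds for $Q$ with the coordinates exchanged. The triangle inequality gives
$$\mathrm{TV}(P,Q)\le\theta,\qquad\|\sqrt P-\sqrt Q\|_2\le\frac{\pi\theta}2.$$
In particular,
$$\int\sqrt{PQ}\ge1-\frac{\pi^2\theta^2}8\ge e^{-5\theta^2/2}.$$

Now suppose that an algorithm errs with probability at most $\beta$ under both $P$ and $Q$.

**The sampling term.** By Le Cam's inequality [24, Lemma 2.3], the two error probabilities of any test sum to at least $\frac12(\int\sqrt{PQ})^{2n}$. Thus $2\beta\ge\frac12e^{-5n\theta^2}$, that is,
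$$n\ge\frac{\log(1/(4\beta))}{5\theta^2}.\tag{13}$$

**The privacy term.** Couple $\mathcal D\sim P^n$ and $\tilde{\mathcal D}\sim Q^n$ so that each record differs with probability at most $\theta$. By Markov's inequality, they differ in at most $4n\theta$ records with probability at least $3/4$.

Let $a(\mathcal D)$ be the probability that the algorithm answers $X\to Y$ on $\mathcal D$. If two datasets differ in $j$ records, applying Definition 2 $j$ times gives
$$a(\mathcal D)\le e^{j\epsilon}a(\tilde{\mathcal D})+\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}\le e^{j\epsilon}\Big(a(\tilde{\mathcal D})+\frac\delta\epsilon\Big).$$
Integrate over the event $j\le4n\theta$ and use $\delta\le\epsilon\beta$. This yields
$$\tfrac12\le1-\beta-\tfrac14\le2\beta e^{4n\theta\epsilon},$$
and therefore
$$n\ge\frac{\log(1/(4\beta))}{4\theta\epsilon}.\tag{14}$$

For $\beta\le1/8$ we have $\log(1/(4\beta))\ge\frac13\log(1/\beta)$. Averaging (13) and (14) and substituting $\theta=\gamma/c_*$ proves the lower bound. ∎
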